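# Coverage Sets the Critical Drift Rate in Average Reward Non-Stationary RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward reinforcement learning in an MDP with $S$ states and $A$ actions whose rewards and transitions change by a total of $\Delta_T$ over $T$ steps. The worst-case dynamic regret is $\Omega((SA\Delta_T)^{1/3}T^{2/3})$, which rules out tracking a large system unless it is almost stationary. We ask what happens when the environments lie in an *unknown* subspace of dimension $k$. The answer is governed by the coverage constant $C$ used in the analysis of policy gradient methods. Under uniform ergodicity with mixing time $\tau$, we give an actor-critic algorithm with regret
$$\tilde{\mathcal O}\big(k\tau^{5/3}(\Delta_T/C)^{1/3}T^{2/3}+\mathrm{poly}(S,A,k,\tau,1/C)\sqrt T\big),$$
whose drift term contains neither $S$ nor $A$. Conversely, with only three rapidly mixing environments, every algorithm has regret $\Omega(\min\{T,\Delta_T/C\})$ at horizons of any prescribed polynomial size. For fixed $k$ and $\tau$, the largest drift per step that can be tracked after polynomially many samples is therefore $C$, up to logarithms. The results are statistical: the algorithm is not computationally efficient.

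## 1. Introduction

An agent that controls a system for a long time has to cope with changes in that system. A scheduler faces new loads and a recommender faces new tastes. The usual model is a Markov Decision Process (MDP) whose rewards and transition probabilities vary within a budget $\Delta_T$, with performance measured against the optimal average reward at each step.

Jali et al. (2025) brought policy-based methods to this problem, motivated by their suitability for large state-action spaces. They assume uniform ergodicity and a coverage condition: every policy visits each state at least $C$ times as often as an optimal policy does. They state a regret bound of $\tilde{\mathcal O}(\sqrt{SA}\,\Delta_T^{1/6}T^{5/6})$. Better exponents alone cannot deliver a guarantee for large systems. The lower bound $\Omega((SA\Delta_T)^{1/3}T^{2/3})$ of Mao et al. (2021) is already linear in $T$ when the drift per step is $1/(SA)$.

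That lower bound lets the system change in ever new directions. In many applications a few hidden factors drive the change, or a few regimes recur. The switching experiments of Jali et al., for example, alternate between two MDPs. One would then hope to pay for the size of the system once, and afterwards pay only for following the hidden factors. We determine the drift rates at which this is possible.

**Our Contributions.**

1. We give an algorithm whose drift term is $\tilde{\mathcal O}(k\tau^{5/3}(\Delta_T/C)^{1/3}T^{2/3})$ whenever the environments span an unknown $k$-dimensional space. It uses one trajectory. It needs no change times, no separation between environments and no diversity condition.
2. We prove a lower bound of $\Omega(\min\{T,\Delta_T/C\})$ for three environments with mixing time one, valid up to any prescribed polynomial horizon. It shows that the factor $C^{-1/3}$ is optimal.
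3. Together, the bounds identify $C$ as the critical drift rate. In stationary RL, directed exploration removes the need for coverage. Under drift it cannot, even at rank three.

## 2. Related Work

**Non-Stationary RL.** Ortner et al. (2020), Cheung et al. (2020) and Wei and Luo (2021) bound the dynamic regret in tabular average-reward MDPs. The best of these bounds has order $\Delta_T^{1/3}T^{2/3}$, and all multiply the drift term by powers of $S$ and $A$. Results for linear mixture MDPs (Wang et al., 2026) use the feature dimension instead, but the features are given. Musavi et al. (2026) report a result of Dam in which low-rank drift improves regret rates; we know it only through their summary.

**Non-Stationary Bandits.** Besbes et al. (2014) established the rate $\Delta_T^{1/3}T^{2/3}$. Azizi et al. (2022) consider a small recurring set of optimal arms. Qin et al. (2022) and Duong et al. (2024, 2026) learn a subspace shared by linear bandit tasks with known boundaries, and Khosravi and Huo (2026) consider a subspace that changes at unknown times. The obstruction behind our lower bound concerns reaching states, which is not an issue in these models.

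**Algorithmic Tools.** Exponential weights over a net of subspaces appear in Duong et al. (2024), and products of independent samples are used to learn a subspace by Kong et al. (2020). Our actor combines inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) with optimal designs, as Zhu et al. (2022) do for known features. Our critic combines weight sharing (Herbster and Warmuth, 1998) with robust pairwise tests in the spirit of Birgé (1983). We select samples by online leverage scores, as in Cohen et al. (2016).

**Hardness from Hidden Variables.** Parity and moment-matching constructions show that latent MDPs (Kwon et al., 2021) and arbitrarily changing transitions (Tian et al., 2021) are hard. We also use a parity. In our instances, however, one environment is in force almost all the time and every policy has coverage. Polynomial fingerprints make this possible.

## 3. Problem Setting

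**Notation.** We write $[T]=\{0,\dots,T-1\}$, $z_+=\max(z,0)$ and $\|x\|_\Gamma^2=x^\top\Gamma x$. Total variation distance is $d_{TV}$. The symbol $\lesssim$ hides absolute constants, and $\tilde{\mathcal O}$ also hides powers of $\ln T$.

### 3.1 Preliminaries: Stationary RL

An *environment* $\theta=(r,P)$ consists of rewards $r(s,a)\in[0,1]$ and transition probabilities $P(\cdot|s,a)$. We regard it as a vector with norm
$$\|\theta\|=\|r\|_\infty+\max_{s,a}\|P(\cdot|s,a)\|_1 .$$
A stationary policy $\pi$ induces a reward vector $r^\pi$, a transition matrix $P^\pi$, a stationary distribution $d^\pi$ and an average reward $J^\pi$.

### 3.2 Non-Stationary RL

Environments $\theta_0,\dots,\theta_{T-1}$ are fixed in advance. At time $t$ the agent sees $s_t$, plays $a_t$, receives $r_t(s_t,a_t)$ and moves to $s_{t+1}\sim P_t(\cdot|s_t,a_t)$. With $\theta_T=\theta_{T-1}$ and $J_t^\star=\max_\pi J_t^\pi$, define
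$$\Delta_T=\sum_{t\in[T]}\|\theta_{t+1}-\theta_t\|,\qquad \text{Dyn-Reg}(T)=\mathbb E\sum_{t\in[T]}\big(J_t^\star-r_t(s_t,a_t)\big).$$
The *rank* of the sequence is the dimension of its linear span. It is at most $k$ if there are only $k$ distinct environments, or if $\theta_t$ is an affine function of $k-1$ hidden numbers. The agent knows $k$ but not the span.

**Challenges due to an Unknown Subspace.**

- *No environment can be learned on its own.* The environment may change long before most states have been seen, so the subspace must be inferred from unlabeled data of many environments.
- *Efficient exploration depends on the subspace.* With known features, a few actions per state reveal the values of all others. Here the agent must also learn which actions these are.

## 4. Algorithm: Audited Actor-Critic

The *critic* weights candidate environments. The *actor* turns their predictions into a policy. The *auditor* decides which candidate subspaces direct exploration, and it favors those that expose errors of the critic.

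The inputs are $T$, $k$, the constants $\tau,C$ of Assumption 5.1, and an accuracy $\zeta$. Set
$$b=11\tau\lceil\ln T\rceil,\qquad \epsilon=k\zeta,\qquad m=\lceil\zeta^{-2}\rceil,\qquad n=\lceil m/C\rceil,$$
$$K=k\ln T,\qquad D=kS^2A\ln T,\qquad B=c_0(AD+A^3/C),$$
where $c_0$ is a sufficiently large absolute constant. Time is divided into $N=\lfloor T/2b\rfloor$ *rounds* of $2b$ steps. Rounds are grouped into *windows* of $n$ rounds, the last possibly shorter.

For $v\in[0,1]^S$, define the normalized values
$$v_\theta^\pi=\frac1b\sum_{j<b}(P^\pi)^jr^\pi,\qquad q_\theta^v(s,a)=\frac12\Big(\frac{r(s,a)}b+\sum_{s'}P(s'|s,a)v(s')\Big).$$
Both lie in $[0,1]$, and $q_\theta^v$ is linear in $\theta$.

**Candidates.** Let $\mathcal U$ be the set of $k$-tuples $U=(u_1,\dots,u_k)$ from a $T^{-3}$-net of all environments. Let $\mathcal E_U$ be a $T^{-1}$-net of the environments within $T^{-2}$ of $\{\sum_jw_ju_j:\|w\|_\infty\le1\}$. Grids in the entries and in $w$ give $\ln|\mathcal U|\lesssim D$ and $\ln|\mathcal E_U|\lesssim K$.

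An *expert* is a pair $x=(U,\theta)$ with $\theta\in\mathcal E_U$. The prior $\rho_0$ draws $U$ and then $\theta$ uniformly.

**Actor.** Say that a probability measure $\lambda$ *spans* a set $\Psi\subset\mathbb R^{k+1}$ if
$$\psi\psi^\top\preceq(k+1)\,\mathbb E_{\psi'\sim\lambda}\psi'\psi'^\top\quad\text{for all }\psi\in\Psi .$$
By the theorem of Kiefer and Wolfowitz (1960), every nonempty compact $\Psi$ is spanned by a measure on $\Psi$.

Let $\mathcal G=\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,2]$ be the set of *levels*. The actor receives a distribution $\bar\rho$ on experts and distributions $\nu_g$ on $\mathcal U$, one per level. It finds a policy $\pi$, estimates $\hat v,\hat q$ and action distributions $\lambda_{U,g}(\cdot|s)$. To state its requirements, write
$$v_x=v_\theta^\pi,\qquad q_x=q_\theta^{\hat v},\qquad \mathrm{gap}(s,a)=\max_{a'}\hat q(s,a')-\hat q(s,a),$$
$$\psi_U(s,a)=\big(q_{u_1}^{\hat v}(s,a),\dots,q_{u_k}^{\hat v}(s,a),\hat q(s,a)\big).$$

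- **(A1)** $\hat v(s)$ and $\hat q(s,a)$ are medians of $v_x(s)$ and $q_x(s,a)$ under $x\sim\bar\rho$.
- **(A2)** $\lambda_{U,g}(\cdot|s)$ is supported on actions with gap at most $g$. Its image under $\psi_U(s,\cdot)$ spans the features of all actions with gap less than $g$.
- **(A3)** With $\mu_{U,g}=\frac{\epsilon}{4g}\lambda_{U,g}$,
$$\pi(a|s)=\sum_{g,U}\nu_g(U)\mu_{U,g}(a|s)+\frac{\epsilon}{2A(\epsilon+\mathrm{gap}(s,a))}+\kappa(s)\frac{e^{\hat q(s,a)/\epsilon}}{\sum_{a'}e^{\hat q(s,a')/\epsilon}} .$$

The first two terms in (A3) have mass at most $1/2$ each, and $\kappa(s)$ is the remaining mass. A solution exists by Lemma B.8. Directly from (A2) and (A3),
$$\sum_U\nu_g(U)\mu_{U,g}\le\pi,\qquad \mu_{U,g}\le A\pi,\qquad \sum_a\pi(a|s)\,\mathrm{gap}(s,a)\le\epsilon\Big(\frac{|\mathcal G|}4+\frac12+\ln A\Big).\tag{1}$$

**Critic.** The first $b$ steps of a round are discarded. With the round as index, let $(s_i,a_i,r_i,s_i')$ be the next transition. Let $R_i$ be the mean reward over the last $b$ steps, and put $y_i=\frac12(r_i/b+\hat v(s_i'))$. Define
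$$\sigma(z)=\mathrm{sign}(z)(|z|-2\zeta)_+,\qquad \mathsf t(\alpha,\alpha',y)=\sigma(\alpha-\alpha')\Big(y-\frac{\alpha+\alpha'}2\Big).$$
An independent fair coin $\chi_i$ makes round $i$ a *critic round* ($\chi_i=1$) or an *audit round* ($\chi_i=0$). Set
$$G_i(x)=\frac{\chi_i}{32}\,\mathbb E_{x'\sim\rho_i}\Big[\mathsf t\big(q_x(s_i,a_i),q_{x'}(s_i,a_i),y_i\big)+\mathsf t\big(v_x(s_i),v_{x'}(s_i),R_i\big)\Big].$$
Since $\mathsf t$ is antisymmetric in its first two arguments and $|G_i|\le1/16$, the weights $\rho_i^+=\rho_i(1+G_i)$ form a probability distribution. Writing $\rho_i^+(U)$ for its marginal, the update is
$$\rho_{i+1}(U,\theta)=\Big(1-\frac2T\Big)\rho_i^+(U,\theta)+\frac{\rho_i^+(U)}{T|\mathcal E_U|}+\frac{\rho_0(U,\theta)}T.\tag{2}$$

**Auditor.** Let $\Psi_U$ be the set of all vectors $(q^v_{u_1}(s,a),\dots,q^v_{u_k}(s,a),z)$ with $v\in[0,1]^S$ and $z\in[0,1]$. Take a measure $\lambda$ on $\Psi_U$ that spans it, and put $\Gamma_U^0=\mathrm{Id}+(k+1)\mathbb E_\lambda\psi\psi^\top$.

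In each window, the following is done for each pair $(U,g)$, starting from $\Gamma=\Gamma_U^0$ and $I=\emptyset$. In audit round $i$, write $\mu_i(a)=\mu_{U,g}(a|s_i)$ and $\psi_i(a)=\psi_U(s_i,a)$, and compute
$$\Sigma_i=\sum_a\mu_i(a)\psi_i(a)\psi_i(a)^\top,\qquad \ell_i=\mathrm{tr}(\Gamma^{-1}\Sigma_i).$$
If $\ell_i\ge1/m$, add $i$ to $I$ and $\Sigma_i$ to $\Gamma$. At the end of the window, use the final $\Gamma$ to compute the score
$$Z(U,g)=\sum_{i\ne j\in I}z_i^\top\Gamma^{-1}z_j,\qquad z_i=\frac{\mu_i(a_i)}{\pi_i(a_i|s_i)}\big(y_i-\hat q_i(s_i,a_i)\big)\psi_i(a_i).$$
Here $\pi_i,\hat q_i$ are the objects in use in round $i$. With $\mathrm{clip}$ denoting projection onto $[-B,B]$, update
$$\nu_g(U)\ \propto\ \nu_g(U)\exp\big(\mathrm{clip}(Z(U,g))/B\big).\tag{3}$$

> **Algorithm 1: Audited Actor-Critic**
>
> Start from $\rho_0$ and uniform $\nu_g$. For each round $i\in[N]$:
>
> 1. If a window begins or $d_{TV}(\rho_i,\bar\rho)>1/4$, set $\bar\rho=\rho_i$ and solve (A1)–(A3). Otherwise keep the previous solution.
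> 2. Follow $\pi$ for $2b$ steps and draw $\chi_i$.
> 3. Apply (2). In an audit round, update every pair $(\Gamma,I)$.
> 4. If the window ends, apply (3).
>
> Act arbitrarily in the fewer than $2b$ remaining steps.

## 5. Regret Analysis

### 5.1 Assumptions

**Assumption 5.1 (Uniform Ergodicity and Coverage).** For every $t$, every stationary policy $\pi$ and all states $s,s'$,
$$d_{TV}\big((P_t^\pi)^\tau(s,\cdot),(P_t^\pi)^\tau(s',\cdot)\big)\le\tfrac12 .$$
Moreover, each $\theta_t$ has an optimal policy whose stationary distribution $d_t^\star$ satisfies $d_t^\pi\ge C\,d_t^\star$ for all $\pi$.

This follows from the assumption of Jali et al. (2025), which also compares distributions at different times. Our hard instances satisfy that stronger comparison too.

### 5.2 Bounds on Regret

**Theorem 5.2.** Suppose Assumption 5.1 holds and the rank is at most $k$. For every $\zeta\in[2b/T,1/k]$, Algorithm 1 satisfies
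$$\text{Dyn-Reg}(T)\le\tilde{\mathcal O}\Big(\underbrace{k\tau\zeta T}_{\text{exploration}}+\underbrace{\frac{k\tau^3\Delta_T}{C\zeta^2}}_{\text{tracking}}+\underbrace{\frac{k^2\tau^2S^4A^4}{C^2\zeta}}_{\text{learning the subspace}}\Big).\tag{4}$$
The choice $\zeta=(\tau^2\Delta_T/(CT))^{1/3}+S^2A^2C^{-1}\sqrt{k\tau/T}$ gives
$$\text{Dyn-Reg}(T)\le\tilde{\mathcal O}\Big(k\tau^{5/3}\Big(\frac{\Delta_T}C\Big)^{1/3}T^{2/3}+\frac{(k\tau)^{3/2}S^2A^2}{C}\sqrt T\Big).\tag{5}$$
If this $\zeta$ is outside the allowed range, (5) holds for any algorithm.

**Theorem 5.3.** For every integer $p\ge1$ there is $\kappa_p>0$ with the following property. There are arbitrarily small $C>0$, and sizes $S,A$ with $SA\le C^{-(6p+4)}$, such that for every algorithm, every $\Delta\ge1$ and every horizon
$$1/C\le T\le(SA/C)^p,$$
some sequence with $\Delta_T\le\Delta$ forces
$$\text{Dyn-Reg}(T)\ge\kappa_p\min\{T,\Delta/C\}.$$
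The sequence uses at most three environments, has a fixed known reward function, and satisfies Assumption 5.1 with $\tau=1$ and this $C$.

The proofs are in Appendices B and C.

**Effect of Non-Stationarity.** Let $\delta=\Delta_T/T$ be the drift per step. If $\delta\le\varepsilon^3C/(k^3\tau^5)$, then (5) is $\tilde{\mathcal O}(\varepsilon T)$ as soon as $T\ge(k\tau)^3(SA)^4/(C\varepsilon)^2$. If $\delta$ may be as large as $C$, Theorem 5.3 gives linear regret at any prescribed polynomial horizon. This is the sense in which $C$ is the critical drift rate.

**Optimality of the Exponents.** Suppose that for $k=3$ and $\tau=1$ some algorithm had regret
$$\tilde{\mathcal O}\big(C^{-\alpha}\Delta_T^{1/3}T^{2/3}+(SA/C)^{p'}T^{1-\beta}\big)\qquad\text{with }\alpha<\tfrac13,\ \beta>0.$$
Take $p>p'/\beta$, $T=\lfloor(SA/C)^p\rfloor$ and $\Delta=CT$. This bound is $o(T)$ as $C\to0$, contradicting Theorem 5.3.

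The order $\Delta_T^{1/3}T^{2/3}$ is also necessary. Encode the outcome of the two-armed Bernoulli instances of Besbes et al. (2014) as the next state. The resulting MDPs have $k\le3$, $\tau=1$ and $C\ge1/3$.

**Gap between Bounds.** For fixed $k$ and $\tau$, the drift term of (5) is tight when $C$ is constant and when $\delta$ is of order $C$. We do not determine the rate for $\delta\ll C\ll1$, where the lower bounds give $\delta^{1/3}+\delta/C$ per step and the upper bound gives $(\delta/C)^{1/3}$. The powers of $k$ and $\tau$ and the coefficient of $\sqrt T$ are not optimized.

## 6. Proof Sketch

**Regret Decomposition.** Mixing reduces the regret to the suboptimality of the policies $\pi_i$, plus a cost for each policy change.

**Actor (Proposition B.1).** The error $q^{\hat v}_{\theta_t}-\hat q$ is, up to discretization, linear in the features of the true subspace. It is therefore controlled at all actions by its size on that subspace's designs. The selected audit rounds bound the error in all other audit rounds pointwise. As a result, the factor $1/C$ does not multiply the exploration term in (4).

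**Critic (Proposition B.2).** The tests ignore errors of order $\zeta$. The remaining squared error on the actions played totals $\mathcal O(D+Kb\Delta_T/\zeta)$. The size of the MDP enters only through $D$, which is paid once.

**Auditor (Proposition B.3).** The score $Z(U,g)$ estimates the squared error that the designs of $U$ would expose. Omitting its diagonal removes a bias of order $A$. The average score under $\nu_g$ is bounded by the critic's error on the actions played. Exponential weights transfer this bound to the true subspace, whether or not that subspace is ever identified.

**Lower Bound.** The state stores a random fingerprint of the actions played, and a secret action sequence earns a bonus. A wrong sequence acquires the right fingerprint by accident with probability of order $C$. In a stationary MDP, these accidents reveal the secret. We arrange that half of them occur during rare hidden changes that also reverse the bonus. Wrong sequences then reveal nothing, and the agent must guess.

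## 7. Conclusion

Under low-rank drift, the cost of learning a large MDP separates from the cost of tracking it. The speed at which it can be tracked is set by the coverage constant. Algorithm 1 is model-based, enumerates exponentially many candidates, and needs $\Delta_T$ for its best tuning. Efficient and parameter-free versions remain open.

## References

- Abe, N. and Long, P. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. JCSS, 2008.
- Azizi, M. et al. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
- Besbes, O., Gur, Y. and Zeevi, A. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.
- Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrsch. Verw. Gebiete, 1983.
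- Cheung, W. C., Simchi-Levi, D. and Zhu, R. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. ICML, 2020.
- Cohen, M., Musco, C. and Pachocki, J. Online row sampling. APPROX, 2016.
- Duong, T., Wang, Z. and Zhang, C. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.
- Duong, T., Wang, Z. and Zhang, C. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
- Foster, D. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- Herbster, M. and Warmuth, M. Tracking the best expert. Machine Learning, 1998.
- Jali, N., Pathak, E., Sharma, P., Qu, G. and Joshi, G. Natural policy gradient for average reward non-stationary RL. arXiv:2504.16415, 2025.
- Khosravi, H. and Huo, X. Catching a moving subspace: Low-rank bandits beyond stationarity. arXiv:2605.20269, 2026.
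- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. Canad. J. Math., 1960.
- Kong, W. et al. Meta-learning for mixed linear regression. ICML, 2020.
- Kwon, J., Efroni, Y., Caramanis, C. and Mannor, S. RL for latent MDPs: Regret guarantees and a lower bound. NeurIPS, 2021.
- Mao, W. et al. Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. ICML, 2021.
- Musavi, N. et al. When should a robot replan? Regret-guided update scheduling in time-varying MDPs. arXiv:2606.16972, 2026.
- Ortner, R., Gajane, P. and Auer, P. Variational regret bounds for reinforcement learning. UAI, 2020.
- Qin, Y. et al. Non-stationary representation learning in sequential linear bandits. arXiv:2201.04805, 2022.
- Tian, Y., Wang, Y., Yu, T. and Sra, S. Online learning in unknown Markov games. ICML, 2021.
- Wang, J., Zhao, P. and Zhou, Z.-H. Revisiting weighted strategy for non-stationary parametric bandits and MDPs. arXiv:2601.01069, 2026.
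- Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
- Zhu, Y., Foster, D., Langford, J. and Mineiro, P. Contextual bandits with large action spaces: Made practical. ICML, 2022.

## A. Notation

Assume $T\ge\max(6,k,S,A)$, since (4) is otherwise trivial. Note that $m\le2/\zeta^2$, $1/(C\zeta^2)\le n\le4/(C\zeta^2)$ and $|\mathcal G|\lesssim\ln T$.

**The true subspace.** A finite set of rank at most $k$ contains at most $k$ elements that express every element with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). Apply this to $\{\theta_t\}$ and round these elements to the net. We obtain $U^\star\in\mathcal U$ such that each $\theta_t$ is within $T^{-2}$ of some $\sum_jw_ju_j^\star$ with $\|w\|_\infty\le1$.

**Rounds.** Let $\theta^{(i)}=\theta_{2bi+b}$ be the environment in which $a_i$ is played. The symbols $J_i^\pi,J_i^\star,d_i^\pi,d_i^\star,P_i^\pi$ refer to it. Let $\delta_i$ be the sum of $\|\theta_{t+1}-\theta_t\|$ over the steps of round $i$. Let $\mathsf R$ be the number of times (A1)–(A3) is solved.

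**The ideal process.** Round $i$ is *calm* if $\tau\delta_i\le1/4$, and *rough* otherwise. It is *exceptional* if round $i+1$ is rough and in the same window. These labels are deterministic.

In the *ideal process*, the state is replaced by a fixed state at the start of each calm round. This is only a device of the analysis, justified by Lemma B.5. Unless stated otherwise, expectations in Appendix B refer to it. The $\sigma$-field $\mathcal F_i$ is generated by the earlier rounds and $s_i$.

**Errors.** Put $v_i=v^{\pi_i}_{\theta^{(i)}}$, $q_i=q^{\hat v_i}_{\theta^{(i)}}$ and $e_i(a)=(q_i-\hat q_i)(s_i,a)$. The function $\Phi(z)=(|z|-3\zeta)_+^2$ satisfies
$$|z|\le4\zeta+\Phi(z)/(4\zeta),\qquad z^2\le18\zeta^2+2\Phi(z).\tag{6}$$
Define
$$Y_i=\mathbb E_{x\sim\rho_i}\Big[\sum_a\pi_i(a|s_i)\Phi\big((q_x-q_i)(s_i,a)\big)+\Phi\big((v_x-v_i)(s_i)\big)\Big].$$
For a set $W$ of rounds, write $Y_W=\sum_{i\in W}Y_i$ and $\Delta_W=\sum_{i\in W}\delta_i$. For a window $W$ and a pair $(U,g)$, let $I'$ be $I$ without its exceptional rounds, and define
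$$X_W(U,g)=\Big\|\sum_{i\in I'}\sum_a\mu_i(a)e_i(a)\psi_i(a)\Big\|^2_{\Gamma^{-1}} .$$
Finally, put
$$\mathcal B=BD+KN/n+Kb\Delta_T/\zeta .$$

## B. Regret Analysis: Upper Bound

**Proof of Theorem 5.2.** By Propositions B.2 and B.3, $\mathbb EY_{[N]}$ and each $\mathbb E\sum_WX_W(U^\star,g)$ are $\lesssim\mathcal B$. Also $\mathbb E\mathsf R\lesssim\zeta N+\mathcal B/\zeta$. Lemma B.5 and Proposition B.1 then give
$$\text{Dyn-Reg}(T)\le b^2\,\tilde{\mathcal O}\Big(k\zeta N+\frac{kb\Delta_T}{C\zeta^2}+\frac{\mathcal B}{C\zeta}\Big).$$
Now use $N\le T/(2b)$, $N/n\le C\zeta^2N$ and $BD=\tilde{\mathcal O}(k^2S^4A^4/C)$. This proves (4), and substitution proves (5).

If the stated $\zeta$ exceeds $1/k$, the right side of (5) is at least $T$. If it is below $2b/T$, then $T=\tilde{\mathcal O}(\tau)$ and (5) is again trivial. ∎

### B.1 Actor

**Proposition B.1.**
$$\frac1b\,\mathbb E\sum_i(J_i^\star-J_i^{\pi_i})\le\tilde{\mathcal O}\bigg(k\zeta N+\frac{kb\Delta_T}{C\zeta^2}+\frac1{C\zeta}\Big(\mathcal B+\mathbb EY_{[N]}+\sum_{g,W}\mathbb EX_W(U^\star,g)\Big)\bigg).$$

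*Proof.* Let $F_i(s)=\max_aq_i(s,a)-\sum_a\pi_i(a|s)q_i(s,a)$, which lies in $[0,1]$. By Lemma B.4,
$$(J_i^\star-J_i^{\pi_i})/b\le2\,\mathbb E_{d_i^\star}F_i+\mathbb E_{d_i^\star}(P_i^{\pi_i}-\mathrm{Id})(\hat v_i-v_i)+T^{-3}.$$

Both $d_i^\star$ and $d_i^\star P_i^{\pi_i}$ are at most $d_i^{\pi_i}/C$. By (6) and Lemmas B.5 and B.6, the second term has expectation at most
$$8\zeta+\frac{4\mathbb EY_i+b\delta_i+T^{-3}}{2C\zeta}.$$
Its sum over $i$ is within the claimed bound.

For the first term, a window with $kb\Delta_W\ge1$ contributes at most $2n\le8kb\Delta_W/(C\zeta^2)$. So fix a window with $kb\Delta_W<1$. It has no rough rounds, and hence $I'=I$.

*Step 1: a linear description of the error.* Put $\Delta'=\Delta_W+T^{-2}$, so that $k\Delta'\le1$. Let $g_W$ be the smallest level that is at least $k\Delta'$. Then $g_W\le\epsilon+2k\Delta'$.

Let $w$ represent $\theta^{(i)}$ for the first round $i$ of the window, as in Appendix A. Put $\mathbf w=(w,-1)$ and $\bar e_i(a)=\langle\mathbf w,\psi_{U^\star}(s_i,a)\rangle$. Then $|\bar e_i-e_i|\le\Delta'$ throughout the window. Since $|\langle\mathbf w,\psi\rangle|\le2$ on $\Psi_{U^\star}$, we also have $\|\mathbf w\|^2_{\Gamma^0_{U^\star}}\le5(k+1)$.

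For $g\ge g_W$, write $\Gamma_g$ and $\Sigma_{i,g}$ for the matrices of the pair $(U^\star,g)$. By the definition of $\Gamma_g$,
$$\Gamma_g\mathbf w=\sum_{i\in I,\,a}\mu_ie_i\psi_i+\sum_{i\in I,\,a}\mu_i(\bar e_i-e_i)\psi_i+\Gamma^0_{U^\star}\mathbf w .$$
Take $\Gamma_g^{-1}$-norms. By Lemma B.7, the middle term has squared norm at most $m\Lambda\frac{\epsilon}{4g}\Delta'^2\le\Lambda\Delta'/\zeta$, where $\Lambda\lesssim K$. Therefore
$$\|\mathbf w\|_{\Gamma_g}^2\lesssim X_W(U^\star,g)+K+K\Delta_W/\zeta.\tag{7}$$

*Step 2: one audit round.* For an action $a$, let $g$ be the smallest level with $g\ge g_W$ and $g>\mathrm{gap}(s_i,a)$. Then $g/2\le g_W/2+\mathrm{gap}(s_i,a)$. By (A2),
$$\bar e_i(a)\le\frac g2+\frac{\bar e_i(a)^2}{2g}\le\frac g2+\frac{2(k+1)}\epsilon\,\mathbf w^\top\Sigma_{i,g}\mathbf w .$$
Moreover,
$$F_i(s_i)=\max_a\big[e_i(a)-\mathrm{gap}(s_i,a)\big]+\sum_a\pi_i(a|s_i)\big[\mathrm{gap}(s_i,a)-e_i(a)\big].$$
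Using (1), (6) and Lemma B.6, we obtain
$$F_i(s_i)\lesssim\epsilon\ln T+k\Delta_W+\frac{Y_i}\zeta+\frac1\zeta\sum_{g\ge g_W}\mathbf w^\top\Sigma_{i,g}\mathbf w.\tag{8}$$

*Step 3: change of measure.* Let $\omega_i=Cd_i^\star(s_i)/d_i^{\pi_i}(s_i)\in[0,1]$, with $0/0=0$, and let $\Omega=\sum_{i\in W}\omega_i$. The total variation errors in Lemma B.5 sum to at most $2$ over this window. The coin $\chi_i$ is independent of $\mathcal F_i$, so
$$C\,\mathbb E\sum_{i\in W}\mathbb E_{d_i^\star}F_i\le2+2\,\mathbb E\sum_{i\in W,\ \chi_i=0}\omega_iF_i(s_i).\tag{9}$$

By the same lemma, the conditional means of the $\omega_i$ sum to at most $C|W|+2\le m+3$. Hence $\mathbb Ee^{\Omega}\le e^{(e-1)(m+3)}$, and $\Omega/m\lesssim\ln T$ with probability at least $1-T^{-3}$.

The matrices of the selected rounds sum to at most $\Gamma_g$. Every other audit round has $\Sigma_{i,g}\preceq\Gamma_g/m$ by Lemma B.7. Thus
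$$\sum_{i\in W,\ \chi_i=0}\omega_i\,\mathbf w^\top\Sigma_{i,g}\mathbf w\le(1+\Omega/m)\|\mathbf w\|_{\Gamma_g}^2 .$$
Combine this with (7)–(9), using $\mathbb E\Omega\le C|W|+2$, and using $F_i\le1$ on the failure event:
$$\mathbb E\sum_{i\in W}\mathbb E_{d_i^\star}F_i\lesssim(\epsilon\ln T+k\Delta_W)|W|+\frac{\ln T}{C\zeta}\Big[\mathbb EY_W+\sum_g\Big(\mathbb EX_W(U^\star,g)+K+\frac{K\Delta_W}\zeta\Big)\Big].$$
Summing over at most $N/n+1$ windows proves the claim. ∎

### B.2 Critic

**Proposition B.2.** Fix an interval $\mathcal J$ of rounds and $\beta\in[0,1]$. With probability at least $1-T^{-3}$,
$$Y_{\mathcal J}\lesssim D+\frac{Kb\Delta_{\mathcal J}}{\zeta+\beta}+\beta^2|\mathcal J|.\tag{10}$$
Consequently $\mathbb EY_{[N]}\lesssim\mathcal B$ and $\mathbb E\mathsf R\lesssim\zeta N+\mathcal B/\zeta$.

*Proof.* We compare with a deterministic sequence of experts $x_i=(U^\star,\tilde\theta_i)$. In the first round of $\mathcal J$, let $\tilde\theta_i$ be a nearest point of $\mathcal E_{U^\star}$ to $\theta^{(i)}$. Choose again whenever $\theta^{(i)}$ has moved by more than $(\zeta+\beta)/(2b)$ since the last choice. There are at most $2b\Delta_{\mathcal J}/(\zeta+\beta)$ changes. Since $b/T\le\zeta/2$, we always have $b\|\tilde\theta_i-\theta^{(i)}\|\le\zeta+\beta$.

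Write $G_i=G_i(x_i)$. By (2), the weight of the comparator is at least $e^{-\mathcal O(D)}$ at the start of $\mathcal J$. In each round it is multiplied by at least $(1+G_i)(1-2/T)$, or by at least $(1+G_i)/(T|\mathcal E_{U^\star}|)$ at a change. Weights never exceed one, so
$$\sum_{i\in\mathcal J}\ln(1+G_i)\lesssim D+\frac{Kb\Delta_{\mathcal J}}{\zeta+\beta}.\tag{11}$$

Suppose $|\alpha-\mathbb Ey|\le\zeta+\beta'$, and write $\sigma=\sigma(\alpha-\alpha')$. Then
$$\mathbb E\,\mathsf t(\alpha,\alpha',y)\ge|\sigma|\Big(\frac{|\sigma|}2+\zeta\Big)-|\sigma|(\zeta+\beta')\ge\frac{\sigma^2}4-\beta'^2 .$$
By Lemma B.4, this applies to the test on $y_i$ with $\beta'=\beta$. It applies to the test on $R_i$ with $\beta'=\beta+\min(1,b\delta_i)$, because $|\mathbb E[R_i|\mathcal F_i]-v_i(s_i)|\le\min(1,b\delta_i)$.

Define
$$L_i=\mathbb E_{x'\sim\rho_i}\Big[\sum_a\pi_i(a|s_i)\,\sigma\big((q_{x_i}-q_{x'})(s_i,a)\big)^2+\sigma\big((v_{x_i}-v_{x'})(s_i)\big)^2\Big]$$
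and $c_i=(3\beta^2+2b\delta_i)/64$. Then
$$\mathbb E[G_i|\mathcal F_i]\ge L_i/256-c_i,\qquad \mathbb E[G_i^2|\mathcal F_i]\le L_i/1024 .$$
Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$, the running product of $(1+G_i)^{-1}e^{L_i/512-c_i}$ is a supermartingale. Markov's inequality and (11) bound $\sum_{\mathcal J}L_i$ by the right side of (10). Finally, the triangle inequality gives $Y_i\le2L_i+4\beta^2$. This proves (10).

Taking $\mathcal J=[N]$ and $\beta=0$, and using $Y_i\le2$, gives the bound on $\mathbb EY_{[N]}$.

For the last claim,
$$\mathsf R\le\frac Nn+1+4\sum_id_{TV}(\rho_i,\rho_{i+1}),\qquad d_{TV}(\rho_i,\rho_{i+1})\le\frac12\mathbb E_{x\sim\rho_i}|G_i(x)|+\frac2T .$$
We have $|\mathsf t(\alpha,\alpha',y)|\le|\alpha-\alpha'|$. The triangle inequality through $q_i$ and $v_i$, followed by (6), shows that $\mathbb E_{x\sim\rho_i}|G_i(x)|$ has conditional mean $\lesssim\zeta+Y_i/\zeta$. Summing finishes the proof. ∎

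### B.3 Auditor

**Proposition B.3.** For each level $g$, $\ \mathbb E\sum_WX_W(U^\star,g)\lesssim\mathcal B$.

*Proof.* In Steps 1–3, fix a window and a pair $(U,g)$. Write $X=X_W(U,g)$, and let $Z'$ be the score with the sum restricted to $I'$.

*Step 1: exceptional rounds.* For $i\in I$, let $\eta_i$ be the $\Gamma^{-1}$-norm of $z_i$, computed with the matrix $\Gamma$ held just before round $i$. Let $\eta_i=0$ for $i\notin I$. Since $\Gamma$ only grows, $|z_i^\top\Gamma^{-1}z_j|\le\eta_i\eta_j$. Also
$$\mathbb E[\eta_i|\mathcal F_i,\chi_i]\le\sqrt{\ell_i}\,\mathbf 1\{i\in I\}.$$
By Lemma B.7, these bounds are at most $1$ each. As $\ell_i\ge1/m$ on $I$, they sum to at most $\sqrt m\Lambda$ on every path.

For fixed $j$, the tower rule therefore bounds both $\mathbb E[\eta_j\sum_{i<j}\eta_i]$ and $\mathbb E[\eta_j\sum_{i>j}\eta_i]$ by $\sqrt m\Lambda$. There are at most $4\tau\Delta_W$ exceptional rounds, so
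$$\mathbb E|Z-Z'|\lesssim K\tau\Delta_W/\zeta .\tag{12}$$
This also holds conditionally on the history before the window.

*Step 2: moments of the score.* Let $\mathcal H$ be generated by the history before the window, the coins and states $s_i$ in it, and the second halves of its critic rounds and exceptional rounds. All policies, estimates and designs in the window are $\mathcal H$-measurable, as are $I$, $\Gamma$ and $X$.

The second half of a non-exceptional audit round affects none of these variables. Indeed, the critic ignores it, and the next round either starts from the fixed state or lies in the next window. Given $\mathcal H$, these second halves are thus independent, and each follows $\pi_i$ from $s_i$.

For $i\in I'$, put $\xi_i=\Gamma^{-1/2}z_i$, $\bar\xi_i=\mathbb E[\xi_i|\mathcal H]$ and $M_i=\mathbb E[\xi_i\xi_i^\top|\mathcal H]$. Then $\bar\xi_i=\Gamma^{-1/2}\sum_a\mu_ie_i\psi_i$. By (1), $M_i\preceq A\,\Gamma^{-1/2}\Sigma_i\Gamma^{-1/2}$. With $\Xi=\sum_i\bar\xi_i$, we get
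$$\|\Xi\|_2^2=X,\qquad \sum_i\|\bar\xi_i\|_2^2\le\sum_i\mathrm{tr}(\Gamma^{-1}\Sigma_i)\le k+1,\qquad \sum_iM_i\preceq A\,\mathrm{Id}.$$
Expanding the score gives
$$E:=Z'-X=-\sum_i\|\bar\xi_i\|_2^2+2\sum_i\langle\xi_i-\bar\xi_i,\Xi-\bar\xi_i\rangle+\sum_{i\ne j}\langle\xi_i-\bar\xi_i,\xi_j-\bar\xi_j\rangle .$$
Given $\mathcal H$, the last two terms are centered and uncorrelated. Their variances are at most $8A(X+k+1)$ and $2\,\mathrm{tr}\big((\sum_iM_i)^2\big)\le2A^2(k+1)$. Since $B\ge c_0kA^2$, for large $c_0$ we have
$$-(k+1)\le\mathbb E[E|\mathcal H]\le0,\qquad \mathbb E[E^2|\mathcal H]\le B(X+k).$$

*Step 3: clipping.* Let $f(z)=\mathrm{clip}(z)+\mathrm{clip}(z)^2/B$. Use $(z-c)_+\le z^2/(4c)$ and $|\mathrm{clip}(X+E)|\le\min(X,B)+|E|$ to get
$$\mathrm{clip}(X+E)\ge\min(X,B/2)+E-\frac{E^2}{2B},\qquad f(X+E)\le3X+E+\frac{3E^2}B .$$
Hence
$$\mathbb E[\mathrm{clip}(Z')|\mathcal H]\ge\frac X2-\Big(X-\frac B2\Big)_+-3k,\qquad \mathbb E[f(Z')|\mathcal H]\le6X+3k.\tag{13}$$

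*Step 4: comparison with the critic.* Lemma B.7 and (6) give
$$X_W(U,g)\le\sum_{i\in I,\,a}\mu_ie_i^2\le36\Lambda+2\sum_{i\in W}\sum_a\mu_{U,g}(a|s_i)\Phi(e_i(a)),$$
where $\mu_{U,g}$ is the design in use in round $i$. By (1) and Lemma B.6,
$$\mathbb E_{U\sim\nu_g}X_W(U,g)\le36\Lambda+8Y_W,\qquad X_W(U^\star,g)\le36\Lambda+8AY_W.\tag{14}$$

If $A\zeta\le1$, apply (10) with $\beta=A\zeta$. With probability at least $1-T^{-3}$,
$$X_W(U^\star,g)\lesssim AD+A^3/C+Kb\Delta_W/\zeta .$$
If $A\zeta>1$, then $X_W(U^\star,g)\le|I|\le m\Lambda\lesssim AD$. We always have $X_W\le T$. For large $c_0$, both cases give
$$\mathbb E\big(X_W(U^\star,g)-B/2\big)_+\lesssim1+Kb\Delta_W/\zeta.\tag{15}$$

*Step 5: exponential weights.* The final weight of $U^\star$ under (3) is at most one, and $e^z\le1+z+z^2$ on $[-1,1]$. Therefore
$$\sum_W\mathrm{clip}(Z_W(U^\star,g))\le B\ln|\mathcal U|+\sum_W\mathbb E_{U\sim\nu_g}f(Z_W(U,g)),$$
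where $\nu_g$ is the distribution used in window $W$. The functions $\mathrm{clip}$ and $f$ are $3$-Lipschitz, so (12) lets us replace $Z$ by $Z'$ in expectation. Applying (13)–(15),
$$\mathbb E\sum_WX_W(U^\star,g)\lesssim BD+K(N/n+1)+Kb\Delta_T/\zeta+\mathbb EY_{[N]}\lesssim\mathcal B.\qquad∎$$

### B.4 Technical Lemmas

**Lemma B.4.** We have $\|q^v_\theta-q^v_{\theta'}\|_\infty\le\|\theta-\theta'\|$ and $\|v^\pi_\theta-v^\pi_{\theta'}\|_\infty\le b\|\theta-\theta'\|$. For $\theta=\theta_t$ and $q=q_\theta^v$,
$$\big\|r^\pi+b(P^\pi-\mathrm{Id})v_\theta^\pi-J^\pi\big\|_\infty\le T^{-3},\tag{16}$$
$$\frac{J^\star-J^\pi}b\le\mathbb E_{s\sim d^\star}\Big[2\max_aq(s,a)-2\sum_a\pi(a|s)q(s,a)+(P^\pi-\mathrm{Id})(v-v^\pi_\theta)(s)\Big]+T^{-3}.$$

*Proof.* The first bound is immediate, and it holds for arbitrary vectors $\theta,\theta'$. The second follows by changing one transition at a time.

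By telescoping, $r^\pi+b(P^\pi-\mathrm{Id})v_\theta^\pi=(P^\pi)^br^\pi$. This is within $2^{-b/\tau}\le T^{-3}$ of $J^\pi$, which proves (16).

Stationarity of $d^\star$ gives $J^\star/b\le\mathbb E_{d^\star}[2\max_aq-v]$. By (16),
$$2\sum_a\pi(a|\cdot)q(\cdot,a)-v\le J^\pi/b+(P^\pi-\mathrm{Id})(v-v_\theta^\pi)+T^{-3}.$$
Combining these two inequalities gives the last claim. ∎

**Lemma B.5.** Given the earlier rounds, the law of $s_i$ is within $b\delta_i+T^{-3}$ of $d_i^{\pi_i}$ in total variation. The regret of the actual process satisfies
$$\text{Dyn-Reg}(T)\lesssim b\,\mathbb E\Big[\sum_i(J_i^\star-J_i^{\pi_i})+\mathsf R\Big]+b^2\Delta_T+b,$$
with the expectation taken in the ideal process.

*Proof.* The first claim follows by comparing the first $b$ steps of the round with $b$ steps in $\theta^{(i)}$.

Now consider the actual process. Let $\pi(t)$ be the policy at time $t$, and let $V_t=bv^{\pi(t)}_{\theta_t}$. By (16), summing over the steps in complete rounds,
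$$\mathbb E\sum_t\big(J_t^{\pi(t)}-r_t(s_t,a_t)\big)\le1+\mathbb E\sum_t\big(V_t(s_{t+1})-V_t(s_t)\big)\le1+b+b\,\mathbb E\mathsf R+b^2\Delta_T .$$
Approximating $J^\pi$ by $(P^\pi)^br^\pi$ shows that $|J_t^\pi-J_i^\pi|\le2b\delta_i+2T^{-3}$ for all $\pi$ and all $t$ in round $i$. This proves the second claim with the expectation taken in the actual process.

In a calm round, each row of a product of $\tau$ successive transition matrices is within total variation $\tau\delta_i/2$ of the corresponding row of $(P_i^{\pi_i})^\tau$. The product therefore contracts total variation by a factor $3/4$. So replacing the starting state changes the law of $s_i$ by at most $(3/4)^{b/\tau}\le T^{-3}$.

The two processes can thus be coupled so that all coins and second halves agree with probability at least $1-T^{-2}$. The bracket is a function of these variables and lies in $[0,2N]$. Its expectation changes by at most one. ∎

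**Lemma B.6.** $\ \sum_a\pi_i(a|s_i)\Phi(e_i(a))+\Phi\big((\hat v_i-v_i)(s_i)\big)\le4Y_i$.

*Proof.* Experts of $\bar\rho$-mass at least $1/2$ are at least as far from the true value as the median is. Since $d_{TV}(\rho_i,\bar\rho)\le1/4$, they have $\rho_i$-mass at least $1/4$. ∎

**Lemma B.7.** Let $\Lambda=2(k+1)\ln(1+T)$. In each window and for each $(U,g)$:

1. $\ell_i\le1$, $\ \sum_{i\in I}\ell_i\le\Lambda$ and $|I|\le m\Lambda$.
2. Every audit round $i\notin I$ has $\Sigma_i\preceq\Gamma/m$.
3. For any numbers $h_i(a)$, $\ \big\|\sum_{i\in I,a}\mu_ih_i\psi_i\big\|^2_{\Gamma^{-1}}\le\sum_{i\in I,a}\mu_ih_i^2$.

*Proof.* Every feature satisfies $\psi\psi^\top\preceq\Gamma^0_U$. Hence $\ell_i\le1$ and $\Gamma\preceq(1+T)\Gamma_U^0$. Selecting round $i$ multiplies $\det\Gamma$ by at least $1+\ell_i\ge e^{\ell_i/2}$, which proves part 1.

Part 2 holds because the trace bounds the largest eigenvalue and $\Gamma$ only grows. For part 3, Cauchy–Schwarz gives $\langle u,\sum\mu_ih_i\psi_i\rangle^2\le\|u\|_\Gamma^2\sum\mu_ih_i^2$ for every $u$. ∎

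**Lemma B.8.** Conditions (A1)–(A3) have a solution.

*Proof.* The tuples $(\pi,\hat v,\hat q,\lambda)$ form a compact convex set. Map a tuple to the set of all tuples that consist of:

- the policy (A3) computed from its $\hat q$ and $\lambda$;
- medians of $v_x$ computed from its $\pi$;
- medians of $q_x$ computed from its $\hat v$;
- designs satisfying (A2) for its $\hat v$ and $\hat q$.

The first component is continuous. Medians minimize the jointly continuous function $\mathbb E_x|f_x-z|$, which is convex in $z$. They therefore form a nonempty convex set with closed graph.

The designs form a convex set, nonempty by the Kiefer–Wolfowitz theorem. Their graph is closed because the support condition uses a weak inequality on the gap and the spanning condition uses a strict one. Kakutani's theorem gives a fixed point. ∎

## C. Regret Analysis: Lower Bound

**Proof of Theorem 5.3.** Put $H=3p+1$. Let $Q\ge4^{H+1}$ be a prime that is sufficiently large in terms of $H$, and set
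$$C=\frac{4^{-H}}{2Q},\qquad \phi=\frac HQ .$$

### C.1 The Three Environments

The actions are the polynomials over $\mathbb F_Q$ of degree at most $H$ with zero constant term, so $A=Q^H$. The states are arranged in layers.

- Layer $0$ is the *root*, where the agent starts. It has fingerprint $z=0$.
- For $1\le h\le H$, layer $h$ consists of the tuples $(x_1,\dots,x_h,z)\in\mathbb F_Q^{h+1}$. We call the $x_j$ *seeds* and $z$ the *fingerprint*.
- Layer $H+1$ consists of the states *win* and *lose*.

The reward is $1$ at *win* and $0$ elsewhere. Since $S\le2Q^{H+1}$,
$$SA\le C^{-(6p+4)},\qquad (SA/C)^p\le Q^{p(2H+3)}\le Q^{H^2-1}=A^H/Q.\tag{17}$$

From layer $H+1$ the agent returns to the root. From any other layer it returns to the root with probability $1/2$, and otherwise *advances* one layer. Thus $\tau=1$. The layer evolves independently of the policy, and its stationary law $\ell$ has $\ell_{H+1}\ge2^{-H-2}$.

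The *nominal* law $M$ of an advance from layer $h<H$ appends a uniform seed $x$. Under action $a$, the new fingerprint is $z+a(x)$ with probability $1/2$, and is uniform otherwise.

Fix a secret $c=(c_1,\dots,c_H)$ of $H$ actions.

- A state of layer $h\le H$ is *on track* if $z=\sum_{j\le h}c_j(x_j)$.
- A pair $(s,a)$ in layer $h<H$ is *clean* if $s$ is on track and $a=c_{h+1}$.
- An *entry* is an advance from a pair that is not clean to a state that is on track.

For a pair that is not clean, the polynomial
$$z-\sum_{j\le h}c_j(x_j)+a(X)-c_{h+1}(X)$$
is nonzero and has at most $H$ roots. So the $M$-probability $\alpha(s,a)$ of an entry is at most $(H+1)/(2Q)\le\phi$. For clean pairs, $\alpha=0$.

Define two further laws of an advance:
$$M^1=\begin{cases}M/(2\phi)&\text{on entries},\\[2pt] M\cdot\dfrac{1-\alpha/(2\phi)}{1-\alpha}&\text{otherwise},\end{cases}\qquad M^0=\frac{M-\phi M^1}{1-\phi}.$$
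As $\alpha\le\phi\le1/4$, these are probability kernels with $M^1\ge M/2$ and $M/2\le M^0\le2M$. Both equal $M$ at clean pairs. Furthermore,
$$(1-\phi)M^0+\phi M^1=M,\qquad (1-\phi)M^0=\phi M^1\ \text{ on entries}.\tag{18}$$

Given a sign $\varsigma\in\{-1,0,1\}$, an advance from layer $H$ leads to *win* with probability $\frac12(1+\varsigma\mathbf 1\{\text{on track}\})$. An environment is specified by a kernel and a sign. We use
$$\theta^+=(M^0,+1),\qquad\theta^-=(M^0,-1),\qquad\theta^\circ=(M^1,0).$$

### C.2 Coverage

Condition the stationary distribution on a layer $1\le h\le H$. In each of the three environments and under any policy, every state has probability at least $(2Q)^{-h}/(2Q)$, because $M^0,M^1\ge M/2$.

In $\theta^\pm$, every state has probability at most $(2/Q)^h$ under any policy, because $M^0\le2M$.

In $\theta^\circ$ all policies are optimal. We select the policy $\pi_c$ that plays $c_{h+1}$ throughout layer $h$. Under it, entries arise only from the uniform fingerprint and are equally likely for all seeds. The seeds therefore stay uniform, and every state has probability at most $Q^{-h}$.

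The ratio of the lower bound to either upper bound is at least $C$. Finally, an advance into layer $H$ is off track with probability at least $\frac14(1-1/Q)\ge\frac18$. So *win* and *lose* each have conditional probability at least $1/16\ge C$. Coverage holds, also between different environments.

### C.3 Wrong Action Sequences Reveal Nothing

Fix $T_0\le T$ and draw $c$ uniformly. Draw independent Bernoulli($\phi$) flags $\xi_t$ for $t\in[T_0]$, and put $\xi_t=0$ for $t<0$. For $t\in[T_0]$, let
$$\theta_t=\begin{cases}\theta^\circ&\text{if }\xi_t=1,\\ \theta^+&\text{if }\xi_t=0\text{ and }\xi_{t-H}+\dots+\xi_{t-1}\text{ is even},\\ \theta^-&\text{otherwise}.\end{cases}$$
For $t\ge T_0$, let $\theta_t=\theta^+$.

Fix $c$ and a trajectory of length $T_0$ in which no excursion from the root plays the whole sequence $c$. We claim that its probability, averaged over the flags, equals its probability in the stationary environment $(M,0)$.

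The agent's action probabilities are the same in both cases. The transition probabilities of an excursion involve only the flags at its own times, so the average factorizes over excursions.

By the first identity in (18), an excursion has its nominal probability unless it advances from an on-track state of layer $H$. In that case let $e_1,\dots,e_H$ be its first $H$ advances. Apart from the common factors $1/2$ for advancing, its averaged probability is
$$\frac12\prod_{j=1}^HM(e_j)\ \pm\ \frac{1-\phi}2\prod_{j=1}^H\big[(1-\phi)M^0(e_j)-\phi M^1(e_j)\big],$$
with the plus sign for *win* and the minus sign for *lose*.

The actions differ from $c$, so some pair is not clean. The last such pair is followed by an on-track state, so its advance is an entry. The second product vanishes by (18), which proves the claim.

The environment $(M,0)$ does not depend on $c$. In it, the agent plays $c$ within $T_0$ steps with probability at most $T_0/A^H\le1/Q$, by (17). Thus the law of the first $T_0$ steps, averaged over $c$ and the flags, is within total variation $1/Q$ of the law under $(M,0)$.

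### C.4 Regret and Variation

In $(M,0)$, the expected reward over $T_0$ steps is at most $T_0\ell_{H+1}/2+2$, whatever the agent does. In $\theta^+$, the policy $\pi_c$ stays on track through $H$ advances with probability at least $2^{-H}$. Hence
$$J^\star(\theta^+)\ge\ell_{H+1}/2+\gamma,\qquad \gamma=4^{-H}/8 .$$
Also $\Pr(\theta_t\ne\theta^+)\le(H+1)\phi$. For large $Q$, the regret of the first $T_0$ steps, averaged over $c$ and the flags, is therefore at least
$$T_0\big(\gamma-(H+1)\phi-1/Q\big)-2\ \ge\ \gamma T_0/2-2 .$$

Put $c_H=16\cdot4^HH(H+1)/\gamma$ and choose
$$T_0=\big\lfloor\min\{T,\Delta/(c_HC)\}\big\rfloor .$$
Since $T\ge1/C$ and $\Delta\ge1$, we have $T_0\ge32/\gamma$ for large $Q$.

By Markov's inequality, $\sum_t\xi_t>4\phi T_0/\gamma$ has probability at most $\gamma/4$. The regret of $T_0$ steps is at most $T_0$. So some fixed secret and some fixed flag sequence with $\sum_t\xi_t\le4\phi T_0/\gamma$ give regret at least $\gamma T_0/4-2$ on these steps.

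This sequence differs from $\theta^+$ at no more than $(H+1)\sum_t\xi_t$ times. Any two of the three environments are at distance at most $1$. Therefore
$$\Delta_T\le2(H+1)\sum_t\xi_t\le c_HCT_0\le\Delta .$$

After time $T_0$ the environment is $\theta^+$. Its optimal bias function has span at most $2$, since every step returns to the root with probability at least $1/2$. By the Bellman optimality equation, the remaining steps contribute regret at least $-2$. In total,
$$\text{Dyn-Reg}(T)\ge\frac{\gamma T_0}4-4\ge\frac{\gamma T_0}8\ge\frac{\gamma}{16c_H}\min\{T,\Delta/C\}.$$
This proves the theorem with $\kappa_p=\gamma/(16c_H)$. ∎
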